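# A Sharp Exponential Law for the Slowest Synchronization in Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study small perturbations of synchrony in asymmetric random networks of identical inhibitory pulse-coupled oscillators with in-degree $k$. The effective weights may be adapted to the wiring and may change from cycle to cycle, provided every input keeps a share of at least $\beta/(k-1)$. We prove that in the limit of large networks the longest asymptotic synchronization time, in units of the relaxation time of one oscillator, is
$$\exp\Big[(1+o(1))\,\frac{\pi^2}{6\beta}\,\frac{\ln k}{\ln(k/\beta)}\Big]$$
as $\beta\to0$, uniformly in $k\ge2$. Integrate-and-fire networks with static couplings attain this law. The exponent grows with the connectivity, whereas under global coupling the time is at most $1/\beta$.

---

The wiring of a complex network is often known much better than the strengths of its interactions. A theory of collective dynamics on networks [1] should therefore say what the wiring alone guarantees. For synchronization, the basic question is how long a given network can take to return to synchrony when its couplings are known only within bounds.

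Pulse-coupled oscillators [2] lead directly to this question. For equal couplings on asymmetric random networks, Timme, Wolf and Geisel [3] predicted the synchronization time from random matrix theory, and argued from the spectral gap that synchrony survives small structural changes. The predicted spectral edge has since been established in closely related ensembles [5], and mixing times are known for weights placed independently of the wiring [6]. That independence can fail. Couplings may be adapted to the network, and for general oscillators the stability matrix changes with the order in which pulses arrive [4]. General bounds for averaging with changing weights are exponential in the network size [7]. Work on controlled random walks [8,9] shows that undirected expanders keep their gap under weak reversible biases, but that strong biases make it polynomially small in the network size.

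In this Letter, we determine the worst case on asymmetric random networks, including the constant in the exponent, in the limit of strong heterogeneity. We construct static couplings with an eigenvalue exponentially close to one. We then prove that no admissible sequence of stability matrices is slower, to leading order in the exponent.

We consider $N$ oscillators. Oscillator $i$ receives pulses from a set $\mathrm{Pre}(i)$ of $k\ge2$ others. These sets are independent and uniformly distributed. "With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

Each phase grows at unit speed. On reaching 1 it is reset to 0 and emits a pulse. After a delay $\tau\in(0,1)$, a pulse from $j$ changes the phase $\phi_i$ to $U^{-1}(U(\phi_i)+\varepsilon_{ij})$. Here $U$ is a $C^2$ rise function with $U'>0$ and $U''<0$, and the couplings $\varepsilon_{ij}<0$ satisfy $\sum_j\varepsilon_{ij}=\varepsilon$.

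To first order, a perturbation $\delta$ of the synchronous state is multiplied in each cycle by a matrix [3,4]
$$A=A_0I+(1-A_0)B. \tag{1}$$
Put $\psi=U'\circ U^{-1}$ and let $j_1,\dots,j_k$ be the order in which pulses arrive at $i$. Then $A_0=p_{i,0}\in(0,1)$ and $A_{ij_n}=p_{i,n}-p_{i,n-1}$, where
$$p_{i,n}=\psi\Big(U(\tau)+\sum_{m\le n}\varepsilon_{ij_m}\Big)\Big/\psi\big(U(\tau)+\varepsilon\big).$$
Thus $B$ is row-stochastic. For integrate-and-fire oscillators $\psi$ is affine, and $B_{ij}=\varepsilon_{ij}/\varepsilon$. In general $B$ depends on $\delta$, but the mean value theorem gives $B_{ij}\ge c_U\,\varepsilon_{ij}/\varepsilon$. Here $c_U=\min|\psi'|/\max|\psi'|$ on $[U(\tau)+\varepsilon,U(\tau)]$.

For $0<\beta\le\frac12$, let $\mathcal B_\beta$ be the set of row-stochastic matrices with
$$B_{ij}\ge\frac{\beta}{k-1}\quad\text{for }j\in\mathrm{Pre}(i),\qquad B_{ij}=0\quad\text{otherwise}.$$
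This set is convex and contains the matrix $P$ with equal weights $1/k$. Write $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$ and
$$\Phi=\frac{\pi^2}{6\beta}\,\frac{\ln k}{\ln(k/\beta)}. \tag{2}$$

**Theorem.** *For every $\eta\in(0,\frac12)$ there is $\beta_0>0$ such that, for every $k\ge2$ and $0<\beta<\beta_0$, the following hold w.h.p.*

*(a) Some $B\in\mathcal B_\beta$ has the eigenvalue $1-e^{-(1-\eta)\Phi}$.*

*(b) For all $n$, all $B_1,\dots,B_n\in\mathcal B_\beta$ and all $x\in\mathbb R^N$,*
$$\operatorname{osc}(B_n\cdots B_1x)\le N\big(1-e^{-(1+\eta)\Phi}\big)^n\operatorname{osc}(x).$$

We use the following notation. Draw an edge from $i$ to each $j\in\mathrm{Pre}(i)$, so that a product of matrices from $\mathcal B_\beta$ describes a random walk running against the pulses. Let $\mathrm{Pre}^r(S)$ be the set reached from $S$ in exactly $r$ steps. Let $\mathrm{Post}_r(S)$ be the set from which $S$ can be reached in at most $r$ steps. Call $S$ **$s$-small** if $|S|\le Nk^{-s}$. Put
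$$L=\ln\frac1\beta,\qquad D=\log_k\frac k\beta,\qquad G(y)=-\ln(1-e^{-y}).$$
Then $G$ is decreasing, $\int_0^\infty G=\pi^2/6$, and $\Phi=\pi^2/(6\beta D)$. For small $\beta$,
$$1\le D\le2L,\qquad \frac1{2\beta L}\le\Phi\le\frac{2\ln k}{\beta L}. \tag{3}$$
The letters $c,C$ denote positive absolute constants. Except in the expression $o(N)$, the symbol $o(\cdot)$ refers to $\beta\to0$, uniformly in $k$.

The mechanism behind (2) is as follows. Give one input of each oscillator the weight $1-\beta$. These inputs can be chosen so that $t$ consecutive steps along them bring the walk into a set of density about $k^{-t}$. Every other step is a *slip*, and enlarges the accessible set by about $k/\beta=k^D$. The walk is spread over the whole network only if, for each $i$, its $i$-th most recent run was shorter than $iD$. This has probability about
$$\prod_{i\ge1}\big(1-e^{-\beta iD}\big)=e^{-(1+o(1))\Phi}.$$
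A similar product governs metastability in bootstrap percolation [10]. We must turn this picture into an exact eigenvalue, and then exclude every better mechanism.

We first collect three properties of the network.

**Lemma 1.** *For every $k\ge2$, the following hold w.h.p., simultaneously for all sets and parameters.*

*(i) For $s\ge8$, an $s$-small set $S$ spans at most $(1+24/s)|S|$ edges.*

*(ii) If $s\ge0$ and $S$ is $s$-small, then $\mathrm{Post}_r(S)$ is $(s/2-7r)$-small.*

*(iii) If $|Y|\ge N/2$, $s\ge1$ and $r\ge Cs$, then $P^r1_Y\ge C^{-r}$ outside an $s$-small set.*

*Proof.* (i) It suffices to take $|S|=m$ and $s=\log_k(N/m)$. Let $h=\lfloor24m/s\rfloor+1$. The probability that some $m$-set spans at least $m+h$ edges is at most
$$\binom Nm\binom{km}{m+h}\Big(\frac{2m}N\Big)^{m+h}\le k^{5m-(s-4)h}\le k^{-m}(m/N)^{1/4}.$$
The sum over $m$ tends to zero.

(ii) Fix $S$ of size $m\ge1$, and let $Z_t$ count the vertices at distance $t$ to $S$. Given the layers up to $t$, the count $Z_{t+1}$ is a sum of independent Bernoulli variables with mean at most $kZ_t$. Hence $\mathbb Ee^{\theta Z_{t+1}}\le\mathbb Ee^{2k\theta Z_t}$ for $0\le\theta\le1$, and so $\mathbb E\exp((2k)^{-t}Z_t)\le e^m$.

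With $y=3m\ln(eN/m)$ this gives $\Pr(Z_t>(4k)^ty)\le e^{m-2^ty}$. The sum over all $S$ and $t\ge1$ tends to zero. Therefore, for $r\ge1$,
$$|\mathrm{Post}_r(S)|\le2(4k)^ry\le12(4k)^r\sqrt{mN}\le k^{7r}\sqrt{mN}.$$

(iii) First let $k\ge k_0$, where $k_0$ is a large absolute constant. For a set $X$ of size $m=qN\le N/2$, let $X'$ consist of the vertices with more than $3k/4$ edges into $X$. By the Chernoff bound, each vertex belongs to $X'$ with probability at most $q^{ck}$, independently. So $|X'|>m/\sqrt k$ for some $m$-set $X$ with probability at most
$$(e/q)^{2m}q^{c\sqrt k\,m}\le q^m.$$
The sum over $m$ tends to zero. Iterating from $X=Y^c$ gives $P^r1_Y\ge4^{-r}$ outside an $r/2$-small set.

For each of the finitely many $k<k_0$, it suffices to prove
$$|S|>Nk^{-s},\ \ r\ge Cs\quad\Longrightarrow\quad|\mathrm{Pre}^r(S)|>N/2. \tag{4}$$
Indeed, we can apply (4) to the zero set of $P^r1_Y$, and nonzero values of $P^r1_Y$ are at least $k_0^{-r}$.

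By (i), there is $\delta_1\in(0,0.01)$ such that $|X\cup\mathrm{Pre}(X)|\ge\frac32|X|$ whenever $|X|\le\delta_1N$. Explore the network breadth first from a set $S$ of size at most $\delta_1N$, until the ball first has more than $\delta_1N$ vertices. This takes $t\le1+\log_{3/2}(N/|S|)$ steps. The last layer lies in $\mathrm{Pre}^t(S)$ and has at least $\delta_1N/3$ vertices. Only the edges leaving the interior, of size at most $\delta_1N$, have been exposed.

Condition on such an exploration. Consider the endpoints of $h$-step walks that start in the last layer and avoid the interior. For fixed $h$, the unexposed edges leading to a given vertex converge to a Poisson branching tree. The expected density of endpoints is therefore asymptotically at least $p_h$, where
$$p_0=\delta_1/3,\qquad p_{h+1}=0.99\,(1-e^{-2p_h}).$$
Fix $h$ with $p_h,p_{h+1}>0.7$. Changing one set $\mathrm{Pre}(i)$ changes the number of endpoints by a bounded amount. By the bounded differences inequality [11], the counts for $h$ and $h+1$ both exceed $0.6N$, except with probability $e^{-cN}$.

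A union bound now covers all $S$ of size $\lceil\delta_0N\rceil$, if $\delta_0<\delta_1/3$ is small enough. So there is a constant $R$ such that every $S$ of density at least $\delta_0$ has a time $t\in[1,R]$ at which both $\mathrm{Pre}^t(S)$ and $\mathrm{Pre}^{t+1}(S)$ have density above $0.6$.

Their intersection has density above $0.2$, so we may apply the same statement to it. After $i$ repetitions, with total time $T_i$, the set $\mathrm{Pre}^r(S)$ has density above $0.6$ for $T_i\le r\le T_i+i$. Since $T_{i+1}-T_i\le R$, this covers all $r\ge R^2$. A smaller set $S$ in (4) reaches density $\delta_0$ within $Cs$ steps by the same exploration. This proves (4). ∎

From now on we assume these properties. The next lemma shows that no admissible walk can be held in a very small set. The idea is that paths in a rooted tree first ascend and then descend, as in the proof of Haagerup's inequality [12].

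**Lemma 2.** *Let $\beta\le\frac12$, $s\ge C\beta^{-1}\ln(2/\beta)$ and $r=\lceil15s/\beta\rceil$. If $S$ is $s$-small and $Q$ is a product of $r$ matrices from $\mathcal B_\beta$, then $Q1_S\le e^{-c\beta s}$ outside a $3s$-small set. For $\beta=\frac12$ and $Q=P^r$, the bound improves to $k^{-cs}$.*

*Proof.* Write $Q=B_r\cdots B_1$ and put
$$u_t=B_t\cdots B_11_S,\quad j=\lfloor s/1440\rfloor,\quad \zeta=rj(1-\beta)^{j-1},\quad S_t=\{u_t>t\zeta\}.$$
We show by induction that $S_t$ is $s/4$-small for $t\le r$. For $t\le j$ this follows from Lemma 1(ii).

Let $t>j$. The set $X=\bigcup_{t'<t}S_{t'}$ is $s/5$-small. So every $X'\subseteq X$ spans at most $(1+\theta)|X'|$ edges, where $\theta=120/s$. By the max-flow min-cut theorem, each edge inside $X$ can give a share $\sigma\in[0,1]$ to its tail and $1-\sigma$ to its head, so that no vertex receives more than $1+\theta$.

Call an edge inside $X$ *light* if $\sigma\le1/3$. At most one light edge enters any vertex. At each vertex, call one outgoing edge *favored*: an edge inside $X$ of largest share if there is one, and otherwise any edge.

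If a walk inside $X$ enters a vertex by an edge of share $\sigma$, the outgoing shares there sum to at most $\sigma+\theta$. An unfavored edge has at most half of this sum. Hence the last of $j$ consecutive steps inside $X$, at least two of them unfavored, has share at most $1/4+j\theta\le1/3$.

Every step is unfavored with conditional probability at least $\beta$. Except with probability $\zeta$, every window of $j$ steps therefore contains two unfavored steps.

Now $u_t(v)$ is the probability that the walk from $v$ ends in $S$ after $t$ steps. By the Markov property, walks that are outside $X$ at some positive time contribute at most $(t-1)\zeta$. Let $\Pi_t$ be the family of walks of $t-j$ light edges that end in $S$. Then
$$u_t(v)\le t\zeta+\Pr\nolimits_v(\text{the last }t-j\text{ steps form a member of }\Pi_t). \tag{5}$$
A member of $\Pi_t$ is determined by its endpoint, so $|\Pi_t|\le|S|$. By (5), $S_t$ lies in $\mathrm{Post}_j$ of the set of starting points of $\Pi_t$. Lemma 1(ii) closes the induction.

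Finally take $t=r$. The set $T$ of vertices that start more than $k^{6s}$ members of $\Pi_r$ is $7s$-small. Thus $\mathrm{Post}_j(T)$ is $3s$-small.

Since $B\ge\beta P$ entrywise, we may regard each step as uniform with probability $\beta$, independently. Except with probability $e^{-s}$, at least $7s$ of the last $r-j$ steps are uniform. Given this, any prescribed walk has probability at most $k^{-7s}$. Outside $\mathrm{Post}_j(T)$, (5) therefore gives
$$u_r\le r\zeta+e^{-s}+k^{-s}\le e^{-c\beta s}.$$
For $Q=P^r$ we may replace $1-\beta$ by $1/k$ in $\zeta$ and omit the term $e^{-s}$. ∎

We can now construct the slow mode. In the remaining proofs, $\beta$ is sufficiently small, independently of $k$.

*Proof of Theorem (a).* **A funnel.** Let $\ell=\lceil L/\beta\rceil$. W.h.p. all but $o(N)$ vertices $v$ satisfy $|\mathrm{Pre}^\ell(v)|=k^\ell$, since the expected number of exceptions is bounded.

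Form a set $K_0$ by including each vertex independently with probability $q=20\ell k^{-\ell}\ln k$. Let $K_1$ be the complement of $\mathrm{Post}_\ell(K_0)$. Then
$$\mathbb E|K_1|\le2Nk^{-20\ell},\qquad \mathbb E|\mathrm{Post}_i(K_0)|\le2k^iqN.$$
By Markov's inequality, some choice makes $K_1$ $18\ell$-small and gives $|\mathrm{Post}_i(K_0)|\le8(\ell+1)k^iqN$ for all $i\le\ell$. Every vertex is within $\ell$ steps of $K=K_0\cup K_1$. Lemma 1(ii), applied to $K_1$, gives
$$|\mathrm{Post}_i(K)|\le\ell^3k^{1+i-\ell}N\qquad(0\le i\le\ell).$$

For $v\notin K$, choose $f(v)\in\mathrm{Pre}(v)$ closer to $K$. For $v\in K$, choose $f(v)\in\mathrm{Pre}(v)$ arbitrarily. For $t\le\ell$, the set
$$V_t=\mathrm{Post}_{\ell-t}(K)\cup\bigcup_{h=0}^\ell f^h(K)$$
is mapped into itself by $f$ and contains the image of $f^t$. Its size is at most $\ell^5k^{1-t}N$.

**A trap.** Put
$$D_+=\log_k\big(2k(\ell+1)\big)=(1+o(1))D,\qquad t_0=\lceil\beta^{-1}L^{-1/2}\rceil,\qquad t_i=t_0+\lceil iD_+\rceil.$$
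Let $J$ be the last index with $t_J\le\ell$. Define $Y_J=V_{t_J}$ and, for $i<J$,
$$Y_i=V_{t_i}\cup\bigcup_{h=0}^\ell f^h\big(\mathrm{Pre}(Y_{i+1})\big).$$
Each $Y_i$ is mapped into itself by $f$, and every edge from $Y_{i+1}$ ends in $Y_i$. Downward induction gives $|Y_i|\le2\ell^5k^{1-t_0-iD_+}N$. Hence $Y=Y_0$ is $t_0/2$-small.

Let $M\in\mathcal B_\beta$ give weight $1-\beta$ to each edge $v\to f(v)$. The slips of its walk occur independently with probability $\beta$. Read backward from time $n_0=(J+1)\ell$, extending the slip sequence to negative times. The lengths $d_0,d_1,\dots$ of the runs without slips are independent, with $\Pr(d_i\ge t)=(1-\beta)^t$.

Suppose $i\le J$ is the first index with $d_i\ge t_i$. The last $t_i$ steps of that run lie within $[0,n_0]$ and end in $V_{t_i}\subseteq Y_i$. Only $i$ slips follow, so the walk finishes in $Y$. Thus, at every vertex,
$$M^{n_0}1_{Y^c}\le\prod_{i=0}^J\big(1-(1-\beta)^{t_i}\big)\le\exp\Big[-\frac1{\beta'D_+}\int_{\beta'(t_0+1)}^{L}G\Big]=e^{-(1-o(1))\Phi}, \tag{6}$$
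where $\beta'=-\ln(1-\beta)$.

**Two barriers.** Since the matrices are not normal, trapping alone does not give an eigenvalue. Put $\mu=e^{-(1-\eta)\Phi}$ and $\lambda=1-\mu$. We construct vectors $g,g'$ with
$$g\ge1_{Y^c},\quad Mg\le\lambda g+\mu/4,\qquad g'\ge1_Y,\quad Pg'\le\lambda g'+\mu/4. \tag{7}$$
For the first, take $g=\sum_{t<n_0}\lambda^{-t}M^t1_{Y^c}$. By (3), $\lambda^{-n_0}\le2$. Telescoping gives $Mg\le\lambda g+2M^{n_0}1_{Y^c}$, and (6) applies.

For the second, put $S_0=Y$, $s_i=3^it_0/2$ and $r_i=\lceil30s_i\rceil$. Lemma 2 provides $s_i$-small sets $S_i$, eventually empty, with
$$P^{r_i}1_{S_i}\le1_{S_{i+1}}+k^{-cs_i}.$$
Let $R_i=\sum_{h<i}r_h$ and
$$g'=\sum_i\sum_{t<r_i}\lambda^{-R_i-t}P^t1_{S_i}.$$
Since $R_{i+1}\le50s_i$, telescoping gives
$$\lambda^{-1}Pg'-g'\le\sum_i\lambda^{-50s_i}k^{-cs_i}\le2k^{-ct_0/4}.$$
By (3), $t_0\ln k\ge\frac12\sqrt L\,\Phi$, so the right side is at most $\mu/4$. This proves (7).

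**An exact eigenvector.** Set $x^-=\frac12-g$ and $x^+=g'-\frac12$. By (7),
$$x^-\le x^+,\qquad Mx^-\ge\lambda x^-,\qquad Px^+\le\lambda x^+.$$
At a minimum of $g$ we have $g\le Mg\le\lambda g+\mu/4$, so $x^-\ge1/4$ there.

The map $x\mapsto\max(x^-,Px/\lambda)$ sends the box $[x^-,x^+]$ into itself. By Brouwer's theorem it has a fixed point $x$. This point is nonzero and satisfies $Px\le\lambda x$. Wherever $(Px)_v<\lambda x_v$, we have $x_v=x^-_v$, and hence
$$\lambda x_v\le(Mx^-)_v\le(Mx)_v.$$
So for each $v$, some convex combination of row $v$ of $P$ and row $v$ of $M$ maps $x$ to $\lambda x_v$. These rows form a matrix $B\in\mathcal B_\beta$ with $Bx=\lambda x$. ∎

To exclude better traps we need a sharper form of sparseness. It says that few slips can return to a set of density $k^{-s}$ in substantially fewer than $s$ steps.

**Lemma 3.** *Fix $s\in[\beta^{-1}L^{-3},2\beta^{-1}L^3]$. Put $n=\lfloor Nk^{-s}\rfloor$, $a=\lfloor(1-1/L)s\rfloor-1$ and $\Lambda=\lceil L^2\rceil$. Call a set $s$-thin if it is the union of the vertex sets of at most $n$ directed paths, each with at most $a$ edges. Define*
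$$b_W(v)=\big(|\mathrm{Pre}(v)\cap\mathrm{Post}_a(W)|-1\big)_+.$$
*W.h.p., all $s$-thin sets $W,W'$ satisfy $\sum_{v\in W'}b_W(v)<\Lambda n$.*

*Proof.* Suppose $W,W'$ violate the bound. Let $H$ be the subgraph formed by their paths, and call the starting points of the paths *roots*. Write $N_v$, $N_e$ and $z$ for the numbers of vertices, edges and sinks of $H$. Put
$$\chi=N_e-N_v,\qquad y=\sum_v(\operatorname{outdeg}_Hv-1)_+=\chi+z.$$
There are at most $2n$ roots and at most $2n$ sinks, so $\chi\ge-2n$.

While $\chi<(\Lambda-2)n$ we have $y<\Lambda n$. Hence some edge from $W'$ into $\mathrm{Post}_a(W)$ is missing from $H$. Add it, and follow a shortest path toward $W$ until it meets $H$. This adds at most $a+1$ edges, creates no sink, and raises $\chi$ by one. After at most $\Lambda n$ additions, every vertex of $H$ is still reachable from the roots, and
$$\chi\ge(\Lambda-2)n,\qquad N_v,N_e\le E:=(\Lambda+2)(1-1/L)sn.$$

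We bound the probability that such an $H$ exists. Number the $k$ edges at each vertex in random order, and fix $N_v,N_e,z$. There are at most $(2k^s)^{2n}$ root sets. From the roots, a breadth-first exploration of $H$ is specified by:

- the out-degrees in order of discovery, with at most $\binom{N_v}z\binom{N_v+y}y$ choices;
- the numbers of the edges used, with at most $k^E$ choices;
- which explored edges lead to known vertices, with $\binom{N_e}h$ choices, where $h$ is $\chi$ plus the number of roots.

For a given specification, these $h$ edges all hit known vertices with probability at most $(2E/N)^h\le(s^2k^{-s})^\chi$. We have $y,h\in[\chi,2\chi]$, $z\le\chi$ and $E\le2s\chi$. So the three binomial coefficients together contribute at most $s^{C\chi}$. The probability is therefore at most
$$k^{2sn+E}(s^Ck^{-s})^\chi\le k^{sn\,(6-\Lambda/L+C\Lambda(\ln s)/s)}\le k^{-sn}.$$
There are only polynomially many choices of $N_v,N_e,z$, while $n$ grows linearly with $N$. ∎

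**Lemma 4.** *Let $s_0=\beta^{-1}L^{-3}$. There is an integer $r\le\beta^{-3}$ such that w.h.p. the following holds. For every $s_0$-small set $S$ and every product $Q$ of $r$ matrices from $\mathcal B_\beta$,*
$$Q1_{S^c}\ge e^{-(1+o(1))\Phi}$$
*outside a $\frac13\beta^{-1}L^3$-small set.*

*Proof.* **A hierarchy of sets.** Put $m=\lceil L^4\rceil$, $\Theta=k\beta^{-1}L^{-15}$ and
$$D_-=\log_k(k\beta^{-1}L^{-18})=(1-o(1))D,$$
$$s_i=s_0+iD_-,\qquad \ell_i=\big\lfloor\min\{(1-2/L)s_i,\ L/\beta\}\big\rfloor.$$
Let $J$ be the least multiple of $m$ with $s_J\ge\beta^{-1}L^3$. Then $s_J\le2\beta^{-1}L^3$ and $J\le s_J/D_-$. We apply Lemma 3 at each of these finitely many scales, with parameters $n_i,a_i$. Also, w.h.p. only $o(N)$ vertices lie on directed cycles of length at most $L/\beta$, since their expected number is bounded.

The set $W_0=S$ is $s_0$-thin. Given an $s_i$-thin set $W_i$, choose a maximal family of vertex-disjoint directed paths, each with at most $\ell_i$ vertices and with $\sum b_{W_i}>\Theta$. By Lemma 3, the family has fewer than $\lceil\Lambda n_i/\Theta\rceil$ members.

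Let $W_{i+1}$ consist of these paths and the vertices on short cycles. Since $\Lambda n_i/\Theta+o(N)\le n_{i+1}$, it is $s_{i+1}$-thin. A walk $v_0,\dots,v_{\ell_i-1}$ that avoids $W_{i+1}$ has distinct vertices. By maximality,
$$\sum_{t<\ell_i}b_{W_i}(v_t)\le\Theta. \tag{8}$$
Say that a vertex is *clear of $W_i$* if it lies outside $\mathrm{Post}_{\ell_i}(W_i)$. By Lemma 1(ii), the vertices not clear of $W_J$ form a $\frac13\beta^{-1}L^3$-small set. We start the walk outside that set.

**One stage.** Mark each step independently with probability $\beta$. Every edge has weight at least $\beta/(k-1)$. We can therefore realize the walk so that a marked step is uniform on any $k-1$ outgoing edges of our choice.

Stage $i$ starts clear of $W_{i+1}$ and lasts until the next mark, after $d_i$ steps. On that step we omit an edge into $\mathrm{Post}_{a_i}(W_i)$, if there is one. The stage *succeeds* if it ends outside $\mathrm{Post}_{a_i}(W_i)$. In that case it ends clear of $W_i$. A marked step from $v$ fails with probability $b_{W_i}(v)/(k-1)$.

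The event $d_i\le\ell_i$ has probability
$$p_i=1-(1-\beta)^{\ell_i}\ge L^{-3}/4.$$
Conditional on it, each value of $d_i$ has probability at most $\beta/p_i$. The path that the walk would follow without marks is independent of $d_i$ and satisfies (8). So the conditional probability of failure is at most
$$\frac\beta{p_i}\,\frac\Theta{k-1}\le8L^{-12}. \tag{9}$$

**Exact timing.** The walk must avoid $S$ at a prescribed time. To arrange this, group the stages into blocks $i+m-1,\dots,i$. In one block, condition on $d_h\le\ell_h$ for all its stages.

The total duration is then at most $2ms_i$, and its law depends on neither the network nor the matrices. Cover its range by at most $5mL$ intervals of $\lceil s_i/(2L)\rceil$ consecutive integers. Fix an interval that has probability at least $1/(5mL)$. By (9), the conditional probability that the duration lies in this interval and all stages succeed is at least
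$$\frac1{5mL}-8mL^{-12}\ge L^{-6}.$$
Since $a_i-\ell_i\ge s_i/(2L)$, the walk is then still clear of $W_i$ at the right end of the interval. We start the next block at that deterministic time.

All blocks together take a deterministic time $r\le3Js_J\le\beta^{-3}$. At that time the walk is outside $S$ with probability at least
$$L^{-6J/m}\prod_{i<J}p_i.$$
Here $(J/m)\ln L=o(\Phi)$. Moreover $\ell_i\ge\min\{(1-2/L)(i+1)D_-,\ L/\beta-1\}$. Hence
$$-\sum_{i<J}\ln p_i\le\sum_{i<J}G(\beta\ell_i)\le\frac{\pi^2}{6\beta(1-2/L)D_-}+3\beta J=(1+o(1))\Phi.\qquad∎$$

It remains to turn these finite-time estimates into decay for all times. We follow level sets, in the spirit of the growth lemmas of Krylov and Safonov [13].

*Proof of Theorem (b).* For $s\ge2$, let $q^+(x,s)$ be the least number $q$ for which $\{x>q\}$ is $s$-small. Put
$$q^-(x,s)=-q^+(-x,s),\qquad \omega(x,s)=q^+(x,s)-q^-(x,s).$$
The width $\omega$ is nonnegative and nondecreasing in $s$. It equals $\operatorname{osc}(x)$ for $s>\log_kN$. Let $s_*=\beta^{-1}L^2$.

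**The tails.** Let $s\ge s_*$, and let $Q$ be a product of $r=\lceil15s/\beta\rceil$ matrices from $\mathcal B_\beta$. Put $q=q^+(x,s)$ and $q'=q^+(x,320s/\beta)$. By Lemma 1(ii), the set $\mathrm{Post}_r(\{x>q'\})$ is $3s$-small. Outside it,
$$Qx\le q+(q'-q)\,Q1_{\{x>q\}}.$$
Apply Lemma 2, and argue in the same way for $-x$. This gives
$$\omega(Qx,2s)\le(1-e^{-c\beta s})\,\omega(x,s)+e^{-c\beta s}\,\omega(x,320s/\beta). \tag{10}$$

**The bulk.** Let $|Y|\ge N/2$. Since $B\ge\beta P$, Lemma 1(iii) shows that any product of $r'=\lceil Cs_0\rceil$ matrices maps $1_Y$ to a vector that is at least $(\beta/C)^{r'}$ outside an $s_0$-small set. By (3), this number is $e^{-o(\Phi)}$.

Following this by Lemma 4, we obtain $r_*\le2\beta^{-3}$ and $\kappa=e^{-(1+o(1))\Phi}$ with the following property. Every product $Q$ of $r_*$ matrices satisfies $Q1_Y\ge2\kappa$ outside a $\frac13\beta^{-1}L^3$-small set.

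Write $q^\pm=q^\pm(x,\beta^{-4})$. Replacing $x$ by $-x$ if necessary, we may take $Y=\{x\le(q^++q^-)/2\}$. By Lemma 1(ii), the vertices that can reach a value outside $[q^-,q^+]$ in $r_*$ steps form a $\frac13\beta^{-4}$-small set. Outside both exceptional sets,
$$q^-\le Qx\le q^+-\kappa(q^+-q^-).$$
Therefore
$$\omega(Qx,2s_*)\le(1-\kappa)\,\omega(x,\beta^{-4}). \tag{11}$$

**Iteration.** Let $\operatorname{osc}(x)=1$ and $x_n=B_n\cdots B_1x$. Put $\gamma=\kappa\beta^4/2$ and $\nu=\gamma\beta^3$. We prove by induction on $n$ that
$$\omega(x_n,s)\le e^{\gamma s-\nu n}\qquad\text{for all }s\ge s_*. \tag{12}$$

Suppose first that $s<2s_*$. For $n<r_*$, the right side is at least one. For $n\ge r_*$, (11) and the induction hypothesis give
$$\omega(x_n,s)\le e^{-\kappa+\gamma\beta^{-4}+\nu r_*}\,e^{-\nu n}\le e^{-\nu n}.$$

Now let $s=2u$ with $u\ge s_*$, and put $r=\lceil15u/\beta\rceil$. Since $\nu r\le\gamma u/2$, the case $n<r$ is again trivial. For $n\ge r$, (10) gives
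$$\omega(x_n,2u)\le e^{\gamma u+\nu r-\nu n}\Big[1+e^{-c\beta u}\big(e^{320\gamma u/\beta}-1\big)\Big].$$
We have $320\gamma/\beta\le c\beta/2$ and $\beta u\ge L^2$. So the bracket is at most
$$1+(320\gamma u/\beta)\,e^{-cL^2/2}\le e^{\gamma u/2}.$$
This proves (12).

Taking $s=1+\log_kN$ gives $\operatorname{osc}(x_n)\le Ne^{-\nu n}$. By (3), $\nu=e^{-(1+o(1))\Phi}$, and (b) follows. ∎

We return to the oscillators. Define the synchronization time of a perturbation $\delta_n$ evolving under (1) by
$$-1/\tau_{\rm syn}=\limsup_{n\to\infty}n^{-1}\ln\operatorname{osc}(\delta_n).$$
Let $\tau_{\max}$ be its supremum over all perturbations and all sequences in $\mathcal B_\beta$. Expanding a product of the matrices (1), and applying (b) to each term, gives
$$\operatorname{osc}(\delta_n)\le N\big(1-(1-A_0)e^{-(1+\eta)\Phi}\big)^n\operatorname{osc}(\delta_0).$$
By (a), one fixed matrix (1) has the eigenvalue $1-(1-A_0)e^{-(1-\eta)\Phi}$. Under the assumptions of the theorem we conclude that w.h.p.
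$$\tfrac12\,e^{(1-\eta)\Phi}\le(1-A_0)\,\tau_{\max}\le e^{(1+\eta)\Phi}. \tag{13}$$
The upper bound holds for every rise function and every order of pulses, provided $c_U\varepsilon_{ij}/\varepsilon\ge\beta/(k-1)$. The lower bound is realized by integrate-and-fire oscillators with the static couplings $\varepsilon_{ij}=\varepsilon B_{ij}$. It persists for arbitrarily strong coupling, where $A_0\to0$.

The role of connectivity in (13) is opposite to its role for equal couplings. There the predicted leading eigenvalue is $A_0+(1-A_0)/\sqrt k$ [3], so additional inputs make synchronization faster. In contrast, $\Phi$ increases with $k$ and tends to $\pi^2/(6\beta)$.

Nor does large $k$ reproduce global coupling. For $k=N-1$, any two rows of a matrix in $\mathcal B_\beta$ have common mass at least $\beta$, so $(1-A_0)\tau_{\max}\le1/\beta$. The agreement between sparse and dense networks found for equal couplings thus fails for couplings adapted to the wiring.

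In conclusion, we have determined the leading exponent of the longest asymptotic synchronization time in large asymmetric random networks with strongly heterogeneous weights. The exponent does not depend on the network size, and changing the weights in time does not increase it. The result concerns first-order perturbations, with $N\to\infty$ taken before $\beta\to0$. It describes the worst couplings, not typical ones.

The theorem itself refers only to stochastic matrices. It therefore also gives the worst-case relaxation time of consensus protocols and controlled random walks with weights in $\mathcal B_\beta$. It remains to find which sparse topology has the shortest worst-case time, and to determine the exact asymptotic rate for equal couplings and a general rise function.

---

[1] S. H. Strogatz, Nature **410**, 268 (2001).

[2] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

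[3] M. Timme, F. Wolf, and T. Geisel, *Topological speed limits to network synchronization*, Phys. Rev. Lett. **92**, 074101 (2004).

[4] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **89**, 258701 (2002); M. Timme and F. Wolf, Nonlinearity **21**, 1579 (2008), arXiv:0810.4472.

[5] S. Coste, arXiv:1708.00530; S. Coste and Y. Zhu, arXiv:2609.18369; Y. He and J. Huang, arXiv:2609.05297; C. Bordenave and Y. Zhu, arXiv:2611.07104.

[6] C. Bordenave, P. Caputo, and J. Salez, *Cutoff at the "entropic time" for sparse Markov chains*, arXiv:1611.01079.

[7] A. Olshevsky and J. N. Tsitsiklis, SIAM J. Control Optim. **48**, 33 (2009).

[8] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips, Combinatorica **16**, 1 (1996). The idea of biasing a walk along shortest paths to concentrate it on a small set comes from this work.

[9] S. Olesker-Taylor, T. Sauerwald, and J. Sylvester, *Time-biased random walks and robustness of expanders*, arXiv:2412.13109.

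[10] A. E. Holroyd, Probab. Theory Relat. Fields **125**, 195 (2003).

[11] C. McDiarmid, in *Surveys in Combinatorics* (Cambridge University Press, 1989). If each of $N$ independent variables can change a function by at most $d$, then a deviation of at least $t$ from the mean has probability at most $2e^{-2t^2/(Nd^2)}$.

[12] U. Haagerup, Invent. Math. **50**, 279 (1979). The splitting of edges in Lemma 2 is the fractional form of the orientation theorem of S. L. Hakimi, J. Franklin Inst. **279**, 290 (1965).

[13] N. V. Krylov and M. V. Safonov, Math. USSR Izv. **16**, 151 (1981).
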